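\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,lmargin=2.9cm,rmargin=2.9cm]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ea}{(1+1)~EA\xspace}
\newcommand{\LO}{\textsc{LeadingOnes}\xspace}
\newcommand{\OM}{\textsc{OneMax}\xspace}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\out}{out}

\title{How Concentrated Can an Optimization Time Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail bounds from drift analysis show that the optimization time of simple randomized search heuristics is often sharply concentrated. We ask how far this can go. Consider the \ea, randomized local search, or the Metropolis algorithm at a fixed temperature, on an arbitrary fitness function with at most $m+1$ values. If the expected optimization time is $N=\omega(m)$, we prove that its variance is at least $(2-o(1))N^2/(m\ln(N/m))$. We also bound both of its tails from below. The bounds do not depend on the size of the search space or on the temperature, and they hold for every symmetric mutation operator. For a wide range of $N$ and~$m$, we construct functions on which the \ea attains the bounds on the variance and on the upper tail, including the leading constants. In particular, a bounded number of fitness values suffices for sharp concentration, and the variance on \LO exceeds the least possible one for its parameters by a factor of $\Theta(\log n)$.
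\end{abstract}

\section{Introduction}

The optimization time $T$ of a randomized search heuristic (RSH) is the number of iterations it takes to find an optimum of a fitness function. Its expectation is the standard performance measure. To predict a single run, however, one also has to know how much $T$ fluctuates.

Lehre and Witt~\cite{LW} proved a general drift theorem with tail bounds and used it to show that these fluctuations can be very small. For example, the \ea optimizes \LO in expected time $\Theta(n^2)$, with deviations of order only~$n^{3/2}$. Further tail bounds have been obtained from fitness levels~\cite{Witt}, additive drift~\cite{Koetzing} and stochastic domination~\cite{Doerr}, and limit laws are known for \OM and \LO~\cite{Hwang,Ladret}. Each of these results needs specific information about the function being optimized.

We study the converse question, which does not seem to have been asked: \emph{how concentrated can the optimization time be on any function?} As a parameter of the function we take its number $m+1$ of values. This number is small for many benchmarks and combinatorial problems; for instance, $m=n$ for \OM and \LO. There is a natural guess for the answer. An elitist RSH waits for at most $m$ improvements, and a sum of $m$ independent exponential waiting times with total mean $N$ has variance at least $N^2/m$. However, the wait for an improvement need not be memoryless. The RSH may be crossing a plateau with exponentially many points, and the Metropolis algorithm may lose and regain the same fitness value many times.

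General results on Markov chains do not settle the question. Aldous and Shepp~\cite{AS} showed that, in continuous time, the ratio $E(T)^2/\Var(T)$ is at most the number of \emph{states}. Norris, Peres and Zhai~\cite{NPZ} bounded $\Pr(T=t)$ in terms of the number of states or, for reversible chains, the stationary probability of the initial state. The former is exponential in our setting, and the latter vanishes as the temperature tends to zero. The closest work is on the thermodynamic uncertainty relations of statistical physics~\cite{BS}. Pal, Reuveni and Rahav~\cite{PRR} bound $E(T)^2/\Var(T)$ by half the entropy production on two-way transitions plus the flow through one-way transitions. Gingrich and Horowitz~\cite{GH} give a related large-deviation bound for stationary currents, and Koyuk and Seifert~\cite{KS} bound the speed at which the mean of an observable can change. These bounds are expressed in terms of the entropy production of the chain at hand. The obvious estimates of this quantity grow with the dimension of the search space or with the inverse temperature.

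Our main result is that the possible concentration is governed by the single quantity $m\ln(N/m)$, where $N=E(T)$. For the \ea, randomized local search and the Metropolis algorithm, on every function with at most $m+1$ values, we prove
\[
\Var(T)\;\ge\;\frac{(2-o(1))\,N^2}{m\ln(N/m)}\qquad\text{as } N/m\to\infty .
\]
We also prove lower bounds on both tails, so the fluctuations are not an artifact of rare events. The proof starts from the ideas behind the uncertainty relations. The new step is a capped potential, which shows that each fitness value contributes only about $\ln(N/m)$ to the relevant entropy production, whatever the plateaus and the temperature are.

Our second result is that this is the exact answer. For a wide range of $N$ and $m$, we construct functions on which the standard \ea attains the bound on the variance and the exponent of the upper tail, both up to a factor $1+o(1)$. Hence the natural guess is wrong by a logarithmic factor. In particular, $T/E(T)$ can tend to~$1$ in probability on functions with a bounded number of values.

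Section~\ref{sec:prel} defines the algorithms and collects some elementary inequalities. Section~\ref{sec:general} contains the general lower bounds and a simplified version for everyday use. Their tightness is proved in Section~\ref{sec:tight}, and Section~\ref{sec:appl} gives applications. Three standard facts are proved in the appendix.

\section{Preliminaries}
\label{sec:prel}

Let $S$ be a finite search space. A \emph{symmetric mutation operator} is a symmetric stochastic matrix $Q$ on~$S$. Examples are standard bit mutation with any fixed rate, one-bit flips, and random transpositions. We partition $S$ into \emph{levels} $S_0,\dots,S_m$, where $m\ge1$ and some levels may be empty, and write $\lev(x)=i$ for $x\in S_i$. Given $\theta_1,\dots,\theta_m\in[0,1]$, we consider Algorithm~\ref{alg:rsh}. An empty product equals~$1$, so an offspring on the same or a higher level is always accepted.

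\begin{algorithm}
\caption{Single-trajectory RSH with symmetric mutation}
\label{alg:rsh}
\begin{algorithmic}
\STATE Draw $X_0$ from the uniform distribution on $S$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $y$ from $Q(X_t,\cdot)$.
\STATE With probability $\prod_{\lev(y)<i\le\lev(X_t)}\theta_i$ let $X_{t+1}:=y$; otherwise let $X_{t+1}:=X_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let the levels be given by the values $f_0<\dots<f_m$ of a fitness function. Then $\theta_1=\dots=\theta_m=0$ is elitist selection. If moreover $S=\{0,1\}^n$ and each bit is flipped independently with probability $1/n$, we obtain the \ea. The choice $\theta_i=e^{-(f_i-f_{i-1})/\vartheta}$ gives the Metropolis algorithm at temperature~$\vartheta$. Functions with fewer values are covered by adding empty levels at the bottom, and the time to reach a given fitness by merging the top levels.

The optimization time is $T:=\min\{t\mid X_t\in S_m\}$. It does not depend on $\theta_m$, so we always take $\theta_m=0$, which makes $S_m$ absorbing. Let $P$ be the transition matrix of the resulting chain. For real $t\ge0$, let $\Pi_t$ be a Poisson variable with mean~$t$ that is independent of the chain, and let $u_t=u_0e^{t(P-I)}$ be the distribution of $X_{\Pi_t}$. All entries of $u_t$ are positive. We write $\KL(u\,\|\,v):=\sum_x u(x)\ln(u(x)/v(x))$, and $E_x$ denotes the expectation for a chain started in~$x$.

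Two functions will appear throughout. For $z>0$ and $a,b\ge0$, let
\[
\kappa(z):=\frac{(z-1)^2}{4z},\qquad
\sigma(a,b):=|a-b|\cdot\min\{|\ln(a/b)|,\,4\},
\]
where the minimum is read as $4$ if $ab=0$. If $a$ and $b$ are the probability flows in the two directions of an edge, then $(a-b)\ln(a/b)$ is known as the entropy production of the edge. Truncating it edge by edge is in the spirit of the mixed bounds of~\cite{PRR}. The function $\kappa$ also occurs in~\cite{GH}.

\begin{lemma}
\label{lem:edge}
Let $a,b\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $(a-b)^2\le\frac12(a+b)\,\sigma(a,b)$.
\item For all $z>0$ and $w\in\mathbb R$,
\[
(a-b)w-z\bigl(a(e^w-1)+b(e^{-w}-1)\bigr)\le\kappa(z)\,\sigma(a,b).
\]
\item If $a,c>0$ and $b\le c$, then $\sigma(a,b)\le(a-b)\ln(a/c)+e^3c\cdot\ind{b<c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ne b$, both $|\ln(a/b)|$ and $4$ are at least $2|a-b|/(a+b)$. This proves~(i).

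For (ii), we may assume $a\ge b$ by symmetry. The left-hand side equals
\[
(a-b)\bigl(w-z(e^w-1)\bigr)-zb\,(e^w+e^{-w}-2)\le(a-b)(z-1-\ln z)\le4\kappa(z)(a-b).
\]
This suffices if $a=b$ or $b=0$. Otherwise let $v:=\frac12\ln(a/b)>0$. The left-hand side also equals $2\sqrt{ab}\,\bigl(w\sinh v-z(\cosh(v+w)-\cosh v)\bigr)$. Since $x\mapsto\cosh\sqrt x$ is convex, we have $\cosh(v+w)-\cosh v\ge(w+w^2/(2v))\sinh v$. Using $2\sqrt{ab}\sinh v=a-b$, we obtain the upper bound
\[
(a-b)\Bigl((1-z)w-\frac{zw^2}{2v}\Bigr)\le(a-b)\,\frac{v(z-1)^2}{2z}=\kappa(z)(a-b)\ln(a/b).
\]

For (iii), if $b=c$ or $a\le b$, then $\sigma(a,b)\le(a-b)\ln(a/b)\le(a-b)\ln(a/c)$. In the remaining case, $\sigma(a,b)-(a-b)\ln(a/c)\le(a-b)(4-\ln(a/c))$ and $0<a-b\le a$. The claim then follows from
\begin{equation}
\label{eq:max}
\max_{a>0}\;a\,(4-\ln(a/c))=e^3c.\qedhere
\end{equation}
\end{proof}

\section{General Anti-Concentration Theorem}
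\label{sec:general}

The following theorem has four statements. Statement~(i) bounds the variance. Statement~(ii) says that the distribution of the search point changes little when the budget is multiplied by a factor close to~$1$. Statements~(iii) and~(iv), which follow from~(ii), bound the two tails from below. They limit the tail bounds that can be proved by a drift theorem or by any other method. For $t\ge m$, let
\[
K(t):=m\,\bigl(4+\ln(t/m)\bigr).
\]

\begin{theorem}[General Anti-Concentration Theorem]
\label{theo:main}
Every instance of Algorithm~\ref{alg:rsh} has the following properties.
\begin{enumerate}
\item[(i)] If $N:=E(T)$ satisfies $m\le N<\infty$, then $\displaystyle\Var(T)\ge\frac{2N^2}{K(2N)}-N$.
\item[(ii)] For all $t\ge m$ and $z>0$, we have $\KL(u_t\,\|\,u_{zt})\le\kappa(z)K(t)$.
\end{enumerate}
Moreover, for every $\delta\in(0,1/2]$ there is a constant $C$, depending only on~$\delta$, such that the following holds for all $t\ge Cm$ and $z\in[\delta,1/\delta]$, where $B:=\kappa(z)\,m\ln(t/m)$.
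\begin{enumerate}
\item[(iii)] If $z\ge1$ and $\alpha:=\Pr(T\ge t)\ge1/2$, then $\Pr(T\ge zt)\ge\frac18e^{-(1+\delta)B/\alpha}$.
\item[(iv)] If $z\le1$ and $\alpha:=\Pr(T\le t)\ge1/2$, then $\Pr(T\le zt)\ge\frac18e^{-(1+\delta)B/\alpha}$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. A concentrated hitting time requires a net flow of probability in one direction, and such a flow has to be paid for by a gain in fitness or in entropy. The usual price of the $i$-th fitness gap is $\ln(1/\theta_i)$, which is infinite for an elitist algorithm. We cap this price at a value~$\zeta$ and define
\[
\gamma(x):=\sum_{i=1}^{\lev(x)}\min\{\ln(1/\theta_i),\,\zeta\}\;\in\;[0,\,\zeta\lev(x)].
\]
Because mutation is symmetric, the cap causes an error of only $O(e^{-\zeta})$ per iteration. This is the content of the next lemma. Sums over $\{x,y\}$ range over unordered pairs of distinct points.

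\begin{lemma}
\label{lem:cap}
Let $\zeta\ge0$, $U\subseteq S$ and $u\colon U\to(0,\infty)$. Put $F(x,y):=u(x)P(x,y)$ and $\psi(x):=\ln(|S|\,u(x))-\gamma(x)$. Then
\[
\sum_{\{x,y\}\subseteq U}\sigma\bigl(F(x,y),F(y,x)\bigr)
\le\sum_{x\in U}\psi(x)\sum_{y\in U}\bigl(F(x,y)-F(y,x)\bigr)+e^{3-\zeta}\sum_{x\in U}u(x).
\]
\end{lemma}

\begin{proof}
Consider a pair with $Q(x,y)>0$, named so that $\lev(x)\le\lev(y)$. With products over $\lev(x)<i\le\lev(y)$, let
\[
a:=u(x)Q(x,y),\quad b:=u(y)Q(y,x)\prod_i\theta_i,\quad c:=u(y)Q(y,x)\prod_i\max\{\theta_i,e^{-\zeta}\}.
\]
Then $a=F(x,y)$, $b=F(y,x)$ and $b\le c$. The symmetry of $Q$ gives $\ln(a/c)=\psi(x)-\psi(y)$. If $b<c$, then one factor in the last product equals $e^{-\zeta}$, so $c\le e^{-\zeta}u(y)Q(y,x)$. Lemma~\ref{lem:edge}(iii) therefore yields
\[
\sigma(a,b)\le(a-b)(\psi(x)-\psi(y))+e^{3-\zeta}u(y)Q(y,x).
\]
We sum over all pairs and use $\sum_xQ(y,x)=1$.
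\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\textbf{Statement (i).} Let $U:=S\setminus S_m$ and $u(x):=\sum_{t\ge0}\Pr(X_t=x,\ t<T)$. Then $\sum_xu(x)=N$, and $u$ vanishes outside $U$ and is at least $1/|S|$ on~$U$. Let $F(x,y):=u(x)P(x,y)$ and $h(x):=E_x(T)$. As $N<\infty$, the function $h$ is finite, and so are all moments of~$T$. The drift of $h$ equals~$1$ on $U$, whence
\[
N=\sum_{\{x,y\}\subseteq S}\bigl(F(x,y)-F(y,x)\bigr)\bigl(h(x)-h(y)\bigr).
\]
The martingale $h(X_{t\wedge T})+t\wedge T$ converges to $T$ in $L^2$. Adding up the variances of its increments gives
\[
\Var(T)+N\ge\sum_{\{x,y\}\subseteq S}\bigl(F(x,y)+F(y,x)\bigr)\bigl(h(x)-h(y)\bigr)^2.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:edge}(i),
\begin{equation}
\label{eq:tur}
N^2\le\frac{\Sigma}{2}\,(\Var(T)+N),\qquad\text{where }\Sigma:=\sum_{\{x,y\}\subseteq S}\sigma\bigl(F(x,y),F(y,x)\bigr).
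\end{equation}
This is a discrete-time variant of the relation in~\cite{PRR}. It remains to show $\Sigma\le K(2N)$.

Let $\rho:=|U|/|S|$ and $\out(x):=\sum_{y\in S_m}F(x,y)$. A run that starts in $U$ leaves it exactly once, so $\sum_x\out(x)=\rho$. Hence the pairs that are not contained in $U$ contribute $4\rho$ to~$\Sigma$. For $x\in U$, counting arrivals and departures gives
\[
\sum_{y\in U}\bigl(F(x,y)-F(y,x)\bigr)=\frac1{|S|}-\out(x).
\]
On $U$ we have $-\psi\le\gamma\le(m-1)\zeta$, and Jensen's inequality gives $\frac1{|S|}\sum_{x\in U}\psi(x)\le\rho\ln(N/\rho)$. By Lemma~\ref{lem:cap},
\[
\Sigma\le\rho\,(4+\ln(N/\rho))+(m-1)\zeta+e^{3-\zeta}N\le m\zeta+2e^{3-\zeta}N,
\]
where the last step uses \eqref{eq:max} with $a=\rho$ and $c=e^{-\zeta}N$. For $\zeta:=3+\ln(2N/m)$, the right-hand side equals $K(2N)$.

\medskip\noindent
\textbf{Statement (ii).} We compare the process with a copy that runs $z$ times as fast; an infinitesimal version of this comparison is used in~\cite{KS}. For $r\in[0,t]$, write $u:=u_r$ and $v:=u_{zr}$, so that $\frac{d}{dr}u=u(P-I)$ and $\frac{d}{dr}v=zv(P-I)$. Let $F(x,y):=u(x)P(x,y)$ and $w(x,y):=\ln\frac{u(y)}{v(y)}-\ln\frac{u(x)}{v(x)}$. Then
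\begin{align*}
\frac{d}{dr}\KL(u\,\|\,v)&=\sum_{x,y}F(x,y)\Bigl(w(x,y)-z\bigl(e^{w(x,y)}-1\bigr)\Bigr)\\
&\le\kappa(z)\sum_{\{x,y\}\subseteq S}\sigma\bigl(F(x,y),F(y,x)\bigr)
\end{align*}
by Lemma~\ref{lem:edge}(ii). We have $\sum_y(F(x,y)-F(y,x))=-\frac{d}{dr}u(x)$. Thus Lemma~\ref{lem:cap} with $U=S$ bounds the last sum by $-\Psi'(r)+e^{3-\zeta}$, where
\[
\Psi(r):=\KL(u_r\,\|\,u_0)-\sum_xu_r(x)\gamma(x).
\]
Since $\Psi(0)\le0$ and $\Psi(t)\ge-m\zeta$, integration gives $\KL(u_t\,\|\,u_{zt})\le\kappa(z)(m\zeta+e^{3-\zeta}t)$. We choose $\zeta:=3+\ln(t/m)$.

\medskip\noindent
\textbf{Statements (iii) and (iv).} Assume first that $B\ge1/100$. We choose $\eta\in(0,1/30]$ sufficiently small in terms of~$\delta$, and then $C$ sufficiently large. Let
\[
s:=t-\eta(z-1)t,\qquad s':=zt+\eta(z-1)t.
\]
Then $\kappa(s'/s)=(s'-s)^2/(4ss')=(1+O(\eta/\delta))\kappa(z)$ and $K(s)\le(1+\eta)\,m\ln(t/m)$. Statement~(ii) gives $\KL(u_s\,\|\,u_{s'})\le(1+\delta/2)B$.

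By the Chernoff bound, each of $\Pi_s$ and $\Pi_{s'}$ deviates from its mean by $\eta|z-1|t$ or more with probability at most $\xi:=2\exp(-\eta^2\delta(z-1)^2t/6)$. Since
\[
(z-1)^2t=4zB\,\frac{t/m}{\ln(t/m)}
\]
and $B\ge1/100$, we have $\xi\le\eta e^{-3B}$ for large~$C$.

In case (iii), let $A:=S\setminus S_m$, so that $u_s(A)=\Pr(T>\Pi_s)$. In case (iv), let $A:=S_m$, so that $u_s(A)=\Pr(T\le\Pi_s)$. Let $\pi$ be the probability that is to be bounded. In both cases, $u_s(A)\ge(1-\eta)\alpha$ and $u_{s'}(A)\le\pi+\xi$. The data processing inequality for the partition $\{A,S\setminus A\}$ gives
\[
\KL(u_s\,\|\,u_{s'})\ge u_s(A)\ln\bigl(1/u_{s'}(A)\bigr)-\ln2 .
\]
Using $\alpha\ge1/2$ and $(1+\delta)/\alpha\le3$, we conclude that
\[
\pi\ge\exp\Bigl(-\frac{\ln2+(1+\delta/2)B}{(1-\eta)\alpha}\Bigr)-\xi
\ge\Bigl(\frac15-\eta\Bigr)e^{-(1+\delta)B/\alpha}\ge\frac16e^{-(1+\delta)B/\alpha}.
\]

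If $B<1/100$, we move $z$ away from~$1$ until $B=1/100$. This is possible because $\kappa(2)=\kappa(1/2)=1/8$, and it does not increase~$\pi$. Hence $\pi\ge\frac16e^{-3/100}>\frac18$.
\end{proof}

For most purposes the following form of the tail bounds is sufficient.

\begin{corollary}
\label{cor:median}
There is an absolute constant $C$ with the following property. If $t\ge Cm$ is a median of $T$ and $0\le\epsilon\le1/2$, then both $\Pr(T\ge(1+\epsilon)t)$ and $\Pr(T\le(1-\epsilon)t)$ are at least
\[
\tfrac18\exp\bigl(-\tfrac32\,\epsilon^2\,m\ln(t/m)\bigr).
\]
\end{corollary}

\begin{proof}
Apply Statements (iii) and (iv) with $\delta=1/2$, and note that $\kappa(1\pm\epsilon)\le\epsilon^2/2$.
\end{proof}

Both the symmetry of $Q$ and the uniform initialization are needed, already for $m=1$. Without symmetry, almost all search points could lead to the start of one long directed path, and $T$ would be almost deterministic. With a fixed initial point, we could let a symmetric random walk run from the root of a binary tree to its leaves, which gives $\Var(T)=\Theta(E(T))$.

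\section{Tightness of the Bounds}
\label{sec:tight}

We now show that the logarithm and the leading constants in Theorem~\ref{theo:main}(i) and~(iii) cannot be improved, even for the \ea. Asymptotic notation refers to $n\to\infty$, and $n$ is assumed to be large.

\begin{theorem}
\label{theo:tight}
There are absolute constants $C_0,C_1$ with the following property. Let $N=N(n)\to\infty$, and let $m=m(n)\ge C_0$ be an integer. Assume that $\ln N\le n^{1/13}$ and that $\Lambda:=\ln(N/m)$ satisfies $\Lambda/\ln\ln N\to\infty$. Put $M:=m-\lceil C_1\ln^2m\rceil$. Then $M\ge m/2$, and there are functions $f\colon\{0,1\}^n\to\mathbb R$ with at most $m+1$ values on which the optimization time of the \ea satisfies
\begin{enumerate}[label=(\roman*)]
\item $E(T)=(1+o(1))N$,
\item $\Var(T)\le(2+o(1))\,N^2/(M\Lambda)$,
\item $\Pr(T\ge zN)\le\exp\bigl(-(1-o(1))\,\kappa(z)M\Lambda\bigr)$ for every constant $z>1$.
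\end{enumerate}
\end{theorem}

The assumptions hold, for example, for $m=\lceil n^a\rceil$ and $N=n^b$ with any constants $b>a>0$.

The function consists of $M$ plateaus. Each is a sequence of layers of slowly growing size, so the \ea drifts towards the larger layers. Such growth is known to produce concentrated hitting times on trees; see also the examples in~\cite{NPZ}. In the last layer, the algorithm improves by finding a needle, which is the smallest layer of the next plateau. The needle is found in negligible time as long as the layer has somewhat fewer than $N/m$ points. Thus a single fitness value accommodates about $\ln(N/m)$ successive growth factors of~$e$, and each of them acts like a separate waiting time.

\subsection{The Function}

Let $\ell:=\ln N$, so that $\Lambda\le\ell$ and $\ln\ell=o(\Lambda)$. We fix $C_1$ below and then choose $C_0\ge3$ such that $M\ge m/2$.

\paragraph{Logical bits.} Let
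\[
q^*:=\frac{M\Lambda\ell^2}{N},\qquad k:=\Bigl\lfloor\frac{\ln(1/q^*)}{10\ln\ell}\Bigr\rfloor,\qquad p^*:=(q^*)^{1/k}.
\]
Since $\ln(1/q^*)=(1-o(1))\Lambda$, we have $k\to\infty$, $k\le\ell$ and $\ell^{-11}\le p^*\le\ell^{-10}$. Mutation changes the parity of a block of $b$ bits with probability $(1-(1-2/n)^b)/2$. Take the least $b$ for which this probability is at least $p^*$, and call the probability~$p$. Then $b=O(n\ell^{-10})$ and $p-p^*\le1/n\le\ell^{-13}$. With $q:=p^k$, it follows that
\begin{equation}
\label{eq:pq}
\ell^{-11}\le p\le2\ell^{-10},\qquad q=(1+o(1))\frac{M\Lambda\ell^2}{N},\qquad \frac1N\le q=e^{-(1-o(1))\Lambda}=\ell^{-\omega(1)}.
\end{equation}
The function will depend only on the parities of $r=O(\ell^2)$ disjoint blocks, for which there is enough room. We call these parities \emph{logical bits}. They are initially uniform, and mutation flips them independently with probability~$p$. From now on, a search point is a string of logical bits. It consists of a \emph{marker}, a \emph{payload} and a \emph{lock}, in this order.

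\paragraph{The three parts.} The payload has $D:=\lfloor\log_2(\ell^{-20}/q)\rfloor$ bits and is read as an integer in binary. Let $a_0:=1$ and $a_{i+1}:=\lceil(1+1/\ell)a_i\rceil$. Let $L$ be the largest index with $a_L\le2^D$, and put $A_i:=\{0,\dots,a_i-1\}$ and $H:=2^{D+1}D/p$. By induction, $(1+1/\ell)^i\le a_i\le(\ell+1)(1+1/\ell)^i-\ell$. Together with $D\ln2=(1-o(1))\Lambda$ and \eqref{eq:pq}, this gives
\begin{equation}
\label{eq:LH}
L=(1+o(1))\Lambda\ell,\qquad ML\le N,\qquad qH=O(\ell^{-8}).
\end{equation}

The marker follows a long path. Let $R:=\lceil6\ell/\Lambda\rceil$, so that $R<L$ and $q^R\le N^{-5}$. We take the path from Lemma~\ref{lem:path} and repeat each coordinate $k$ times. This yields strings $s_0=0,s_1,\dots,s_{ML}$ of length $kR\lceil\log_2(ML+1)\rceil$. Consecutive strings have Hamming distance~$k$, and $s_j$ and $s_{j'}$ have distance at least $k\min\{|j-j'|,R\}$.

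The lock has $\lceil6\ell\rceil$ bits. Since $kR\le\ell/\ln\ell$, the total number of logical bits is $r=O(\ell\ln m)=O(\ell^2)$, as announced.

We cut the concatenation of marker and payload into consecutive groups of at most $D$ bits, and then do the same with the lock. Since $\ell/\Lambda=1+(\ln m)/\Lambda$, this needs $G\le r/D+2=O(\ln^2m)$ groups. The implicit constant is absolute, and we choose $C_1$ such that $G\le m-M$.

\paragraph{The fitness.} Let $[j,y]$ denote the point with marker $s_j$, payload $y$ and an all-zero lock. For $0\le c<M$, \emph{stage} $c$ consists of the points
\[
[cL+i,\,y]\qquad\text{with } 0\le i\le L,\quad y\in A_i,\quad(i,y)\ne(L,0).
\]
We call $i$ the \emph{layer} of such a point, and we call it an \emph{entry point} if $i<R$. Stage $M$ consists of the single point $[ML,0]$. The points of all stages are called \emph{path points}. A point of stage $c$ has fitness $G+c$. The fitness of any other point is its number of leading all-zero groups, as in the Royal Staircase function~\cite{NC}. This number is less than~$G$, since the all-zero string is a path point. Altogether there are at most $G+M+1\le m+1$ fitness values.

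\subsection{A Single Stage}

If the parent has marker $s_j$, then the offspring has marker $s_{j'}$ with probability at most $q^{\min\{|j-j'|,R\}}$. We speak of a \emph{long jump} if the offspring is a path point with $|j-j'|\ge R$. A long jump has probability at most $MLq^R\le N^{-4}$. Consequently, a step from a path point changes the marker with probability at most $3q$, and it changes its index by two or more with probability at most~$3q^2$.

The \emph{truncated process} is the \ea on the path points, modified to reject long jumps. In the next lemma, $\tau$ is the time until the current stage is left. All estimates are uniform in the stage and in the starting point.

\begin{lemma}
\label{lem:stage}
There is a number $\mu=(1+o(1))\Lambda\ell^2/q=(1+o(1))N/M$ such that the following holds for the \ea and for the truncated process, started in any point $x$ of any stage $c<M$.
\begin{enumerate}[label=(\roman*)]
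\item $E_x(\tau)\le(1+o(1))\mu$.
\item If $x$ is an entry point, then $E_x(\tau)=\mu+o(\mu/\sqrt\Lambda)$ and $E_x((\tau-\mu)^2)\le(2+o(1))\mu^2/\Lambda$.
\item $X_\tau=[(c+1)L,0]$ with probability $1-o(1)$.
\item Let $\beta\in(0,1/2]$ be constant and $\lambda:=\beta q/\ell^2$. Then $E_x(e^{\nu\tau})\le2e^{\lambda\mu}$ for some $\nu=(1-\beta-o(1))\lambda$ that does not depend on $c$ or~$x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $(i,y)$ for $[cL+i,y]$. Long jumps will enter only through error terms, so the proof covers both processes. All moments of $\tau$ are finite, since the stage is finite and can be left from each of its points.

\textbf{The potential.} Let $d_i:=(a_0+\dots+a_i)/a_i$ for $0\le i<L$. Put $d_{-1}:=d_L:=0$ and $A_{-1}:=\emptyset$. We define
\[
g(i,y):=\frac{d_i+\dots+d_L}{q},\qquad\mu:=g(0,0),
\]
and $g:=0$ on all later stages. From $a_{i+1}\ge(1+1/\ell)a_i$ we get $d_i\le\ell+1$. Summing the inequalities $a_{j+1}-a_j\le a_j/\ell+1$ gives $d_i\ge\ell\,(1-(i+1)/a_i)$ for $i<L$. For $i\ge4\ell\ln\ell$ we have $a_i\ge\ell^3$, while $L=O(\ell^2)$. Hence $d_i=(1+o(1))\ell$ for all but $o(L)$ indices, and $\mu=(1+o(1))L\ell/q$. By \eqref{eq:pq} and \eqref{eq:LH}, $\mu$ has the stated size.

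Let $X_t=(i,y)$ and $\Delta_t:=g(X_t)-g(X_{t+1})$. A step across $v$ layers has $|\Delta_t|\le v(\ell+1)/q$, and every step has $|\Delta_t|\le\mu=O(N)$. Mutation moves the marker to a given neighbor on the path and changes nothing else with probability $q(1-p)^{r-k}=q(1-O(\ell^{-8}))$. All other offspring with a neighboring marker thus have total probability $O(q\ell^{-8})$. The offspring $(i+1,y)$ is accepted if $i<L$, and $(i-1,y)$ is accepted if and only if $y\in A_{i-1}$. Steps across two or more layers contribute $O(q\ell+N^{-3})$ to the drift. With
\[
\phi_i(y):=1-d_i+d_{i-1}\ind{y\in A_{i-1}},
\]
we therefore obtain
\begin{equation}
\label{eq:drift}
E(\Delta_t\mid X_t)=1-\phi_i(y)+O(\ell^{-7}),\qquad E(\Delta_t^2\mid X_t)\le(2+o(1))\frac{\ell^2}{q}.
\end{equation}
We have $|\phi_i|\le\ell+2$. By the definition of $d_i$, also $\sum_{y\in A_i}\phi_i(y)=0$ for $i<L$.

\textbf{The correction.} The drift of $g$ is close to $1$ only on average over the payload. We add a small correction, as in the perturbed test function method~\cite{Kushner}. Let $W_i$ be the symmetric stochastic matrix on $A_i$ whose entry $W_i(y,y')$, for $y\ne y'$, is the probability that mutation turns the payload $y$ into $y'$ and changes nothing else. These are exactly the accepted moves that keep the marker. Hamming neighbors have $W_i(y,y')\ge p/2$, so by Lemma~\ref{lem:needle} the chain $W_i$ hits $0$ in expected time at most~$H$.

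Let $\chi(i,y)$ be the expected sum of $\phi_i$ along this chain, started in $y$, over the times before it first is in~$0$. Put $\chi:=0$ on all later stages, which agrees with $\chi(L,0)=0$. For every point $(i,y)$ of the stage,
\begin{equation}
\label{eq:chi}
|\chi(i,y)|\le(\ell+2)H=O(\ell^{-7}/q),\qquad\sum_{y'\in A_i}W_i(y,y')\bigl(\chi(i,y)-\chi(i,y')\bigr)=\phi_i(y).
\end{equation}
For $y\ne0$, the identity follows by conditioning on the first step. For $y=0$ we have $i<L$, and the identity follows because both sides sum to zero over $y\in A_i$.

\textbf{Statements (i) and (ii).} Steps that change the marker contribute $O(q\max|\chi|)=O(\ell^{-7})$ to the drift of~$\chi$. By \eqref{eq:drift} and \eqref{eq:chi}, the drift of $g+\chi$ is thus $1+O(\ell^{-7})$ throughout the stage. Optional stopping gives
\begin{equation}
\label{eq:mean}
E_x(\tau)=(1+O(\ell^{-7}))(g(x)+\chi(x))=g(x)+O(\ell^{-7}\mu),
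\end{equation}
which proves~(i).

Let $\varepsilon(x):=1-E(\Delta_t\mid X_t=x)=O(\ell)$. Then $\tau-g(x)=Y+Z$, where
\[
Y:=\sum_{t<\tau}\bigl(E(\Delta_t\mid X_t)-\Delta_t\bigr),\qquad Z:=\sum_{t<\tau}\varepsilon(X_t).
\]
The summands of $Y$ are martingale differences. Hence $E_x(Y)=0$ and, by \eqref{eq:drift} and~(i),
\[
E_x(Y^2)\le(2+o(1))\,\mu\ell^2/q=(2+o(1))\,\mu^2/\Lambda.
\]
By \eqref{eq:mean}, $\Phi(x):=E_x(Z)=O(\ell^{-7}\mu)$ for every point $x$ of the stage. Since $Z^2\le2\sum_{t<\tau}\varepsilon(X_t)\sum_{t\le t'<\tau}\varepsilon(X_{t'})$, the Markov property gives
\[
E_x(Z^2)\le2E_x\Bigl(\sum_{t<\tau}\varepsilon(X_t)\Phi(X_t)\Bigr)=O(\ell^{-6}\mu^2)=o(\mu^2/\Lambda).
\]
An entry point has $0\le\mu-g(x)\le R(\ell+1)/q=O(\mu/\Lambda^2)$. Now (ii) follows from \eqref{eq:mean} and the triangle inequality in~$L^2$.

\textbf{Statement (iii).} A step across two or more layers occurs during the stage with probability at most $3q^2E_x(\tau)=O(q\Lambda\ell^2)=o(1)$. Without such a step, the process cannot leave the stage before its marker equals $s_{(c+1)L}$. From that moment, the expected time until the payload is $0$ or the marker changes is at most~$H$. So the marker changes first with probability at most $3qH=o(1)$.

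\textbf{Statement (iv).} We use the exponential method as in~\cite{LW}, with the function $V:=e^{\lambda g}(1+\lambda\chi)$. Note that $\lambda\chi=o(1)$ and that $V=1$ on later stages. Unless a step is a long jump, $\lambda|\Delta_t|\le R(\ell+1)/\ell^2=o(1)$. Since $e^{\lambda\mu}\le N$, long jumps contribute only $O(N^{-3})=o(\lambda)$ to the two expectations below. For $X_t=x=(i,y)$, a Taylor expansion together with \eqref{eq:drift} and \eqref{eq:chi} gives
\begin{align*}
E(e^{-\lambda\Delta_t}\mid X_t)&\le1-\lambda(1-\phi_i(y))+\lambda\beta+o(\lambda),\\
E(e^{-\lambda\Delta_t}\lambda\chi(X_{t+1})\mid X_t)&=\lambda\chi(x)-\lambda\phi_i(y)+o(\lambda).
\end{align*}
We add the two lines and divide by $1+\lambda\chi(x)$. This yields
\[
E(V(X_{t+1})\mid X_t)\le\bigl(1-(1-\beta-o(1))\lambda\bigr)V(X_t)\le e^{-\nu}V(X_t)
\]
for a suitable $\nu=(1-\beta-o(1))\lambda$. Hence $e^{\nu(t\wedge\tau)}V(X_{t\wedge\tau})$ is a non-negative supermartingale, and $E_x(e^{\nu\tau})\le V(x)\le2e^{\lambda\mu}$.
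\end{proof}

\subsection{The Whole Run}

\begin{proof}[Proof of Theorem~\ref{theo:tight}]
Let $T_0$ be the first time at which the \ea is at a path point, and let $T_1:=T-T_0$.

\textbf{Reaching the path.} Until a path point is generated, the run agrees with a run on the staircase function that counts leading all-zero groups. In that run, the first non-zero group performs a symmetric random walk to which Lemma~\ref{lem:needle} applies. The all-zero string is therefore reached in expected time at most $GH$ from any starting point. Since $GH=o(1/q)$, Lemma~\ref{lem:moments} gives
\begin{equation}
\label{eq:T0}
E(T_0^2)=o(1/q^2)=o(\mu^2/\Lambda),\qquad E(e^{\nu T_0})\le2\quad\text{for }0\le\nu\le q.
\end{equation}

We claim that $X_{T_0}$ is an entry point of stage~$0$ with probability $1-O(N^{-3})$. In the staircase run, selection ignores the lock as long as marker and payload are not both zero. During this period, the lock of each offspring is uniform and independent of the history of marker and payload. So the probability that the initial point or an offspring of this period is a path point is at most $(GH+1)2^{-6\ell}=O(N^{-3})$. Afterwards the parent has marker $s_0$, and only a long jump leads to a path point that is not an entry point of stage~$0$. This has probability at most $GH\cdot N^{-4}=O(N^{-3})$, which proves the claim.

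\textbf{Removing long jumps.} We start the truncated process in $X_{T_0}$ if this is an entry point of stage~$0$, and in $[0,0]$ otherwise. We let it use the same mutations as the \ea and denote its optimization time by~$T'$. By Lemma~\ref{lem:stage}(i), both processes need expected time $O(N)$ from every path point. Hence $\Pr(T_1\ne T')=O(N^{-3})$, and by Lemma~\ref{lem:moments} both $T_1$ and $T'$ have fourth moments $O(N^4)$. The Cauchy--Schwarz inequality gives $E((T_1-T')^2)=O(\sqrt N)$. As $M\mu^2/\Lambda\ge N$, we conclude with \eqref{eq:T0} that
\begin{equation}
\label{eq:couple}
E((T-T')^2)=o(M\mu^2/\Lambda).
\end{equation}

\textbf{Mean and variance.} Since $R<L$, the truncated process visits every stage $c<M$ and enters it at an entry point~$\xi_c$. Let $\tau_c$ be the time it spends there, so that $T'=\tau_0+\dots+\tau_{M-1}$. Lemma~\ref{lem:stage}(ii) gives $E(T')=(1+o(1))M\mu$ and $\Var(\tau_c)\le(2+o(1))\mu^2/\Lambda$. It also shows that $E(\tau_c\mid\xi_c)$, as a function of $\xi_c$, has oscillation (maximum minus minimum) $o(\mu/\sqrt\Lambda)$.

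The points $\xi_0,\xi_1,\dots$ form a Markov chain. By Lemma~\ref{lem:stage}(iii), each of its transitions puts probability at least $1/2$ on one fixed point, and so reduces oscillations by a factor of at least~$2$. For $c<c'$, the conditional expectation of $\tau_{c'}$ given the run up to the end of stage $c$ is therefore a function of $\xi_{c+1}$ with oscillation $2^{-(c'-c)}\cdot o(\mu/\sqrt\Lambda)$. It follows that
\[
|\Cov(\tau_c,\tau_{c'})|\le2^{-(c'-c)}\cdot o(\mu^2/\Lambda),
\]
uniformly in $c$ and~$c'$. Thus $\Var(T')\le(2+o(1))M\mu^2/\Lambda$. Together with \eqref{eq:couple} and $\mu=(1+o(1))N/M$, this proves (i) and~(ii).

\textbf{The upper tail.} Let $\beta:=(z-1)/(2z)$, and take $\lambda$ and $\nu$ from Lemma~\ref{lem:stage}(iv). The \ea passes through at most $M$ non-optimal stages. With \eqref{eq:T0}, we get $E(e^{\nu T})\le2(2e^{\lambda\mu})^M$. Since $\lambda\mu=(\beta+o(1))\Lambda$ and $\Lambda\to\infty$, Markov's inequality gives
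\[
\Pr(T\ge zN)\le2^{M+1}e^{\lambda\mu M-\nu zN}=\exp\Bigl(\bigl(\beta-z\beta(1-\beta)+o(1)\bigr)M\Lambda\Bigr).
\]
Finally, $\beta-z\beta(1-\beta)=-\kappa(z)$, which proves~(iii).
\end{proof}

\section{Applications of the Bounds}
\label{sec:appl}

\subsection{The Optimal Concentration of the (1+1) EA}

Together, the two theorems answer the question in the title.

\begin{corollary}
\label{cor:optimal}
Let $N$ and $m$ be as in Theorem~\ref{theo:tight}, with $m\to\infty$, and let $z>1$ be constant. Consider the \ea on any sequence of functions with at most $m+1$ values.
\begin{enumerate}[label=(\roman*)]
\item If $E(T)=(1+o(1))N$, then $\displaystyle\Var(T)\ge\frac{(2+o(1))\,N^2}{m\ln(N/m)}$.
\item If $T/N\to1$ in probability, then
\[
\Pr(T\ge zN)\ge\exp\Bigl(-(1+o(1))\,\frac{(z-1)^2}{4z}\,m\ln(N/m)\Bigr).
\]
\end{enumerate}
There is a sequence of functions, independent of $z$, that satisfies both hypotheses and attains both bounds.
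\end{corollary}

\begin{proof}
Statement (i) follows from Theorem~\ref{theo:main}(i), since $K(2N)=(1+o(1))m\ln(N/m)=o(N)$. For (ii), fix a small $\delta>0$ and apply Theorem~\ref{theo:main}(iii) with $t=(1-\delta)N$ and with $z/(1-\delta)$ in place of~$z$. Then $\alpha\to1$, and the claim follows by letting $\delta\to0$. The functions from Theorem~\ref{theo:tight} have $M=(1-o(1))m$, and they satisfy $T/N\to1$ by Chebyshev's inequality.
\end{proof}

\subsection{LeadingOnes, Few Fitness Values and Combinatorial Problems}

\paragraph{LeadingOnes.} This function has $n+1$ values, and the \ea has $E(T)=(1+o(1))\frac{e-1}{2}n^2$ and $\Var(T)=\Theta(n^3)$ on it~\cite{Hwang,Ladret}. By Corollary~\ref{cor:optimal}, the least variance among all functions with at most $n+1$ values and this expected time is
\[
(1+o(1))\,\frac{(e-1)^2}{2}\cdot\frac{n^3}{\ln n}.
\]
So the window of order $n^{3/2}$ from~\cite{LW} can be narrowed by a factor of order $\sqrt{\log n}$ by changing the function, and no further. Indeed, by Corollary~\ref{cor:median}, on any function with $n+1$ values and median time $t=\Theta(n^2)$, a deviation from $t$ by at least $r\le t/2$ in a prescribed direction has probability at least $\frac18\exp(-O(r^2n^{-3}\log n))$.

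\paragraph{A bounded number of values.} Theorem~\ref{theo:tight} with $m=\lceil C_0\rceil$ and $N=n^2$ gives functions with a bounded number of values on which $\Var(T)=O(E(T)^2/\log n)$. Sharp concentration thus does not require a growing number of improvements. On the other hand, the tails in Corollary~\ref{cor:median} are at least $\frac18t^{-3\epsilon^2m/2}$. For them to be superpolynomially small in the median, the number of fitness values must be unbounded.

\paragraph{Combinatorial problems.} An unweighted instance of \textsc{MaxSat} with $m$ clauses, or of \textsc{MaxCut} with $m$ edges, has at most $m+1$ fitness values. Suppose that the expected optimization time is $\omega(m)$ and polynomial in~$n$. By Theorem~\ref{theo:main}(i), the standard deviation is then $\Omega(E(T)/\sqrt{m\log n})$. This holds for every instance, every symmetric mutation operator and every fixed temperature.

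\section{Conclusions}

We have determined how concentrated the optimization time of a simple RSH can be, given its expectation $N$ and the number of fitness values. Each value contributes at most about $\frac12\ln(N/m)$ to the ratio $E(T)^2/\Var(T)$, and suitable plateaus let the \ea realize this contribution in full. The same quantity determines the best possible exponent of the upper tail.

Several cases remain open. Our construction does not cover polylogarithmic ratios $N/m$, which is the range of \OM, and it does not show that the exponent of the lower tail is optimal. The functions are artificial and have many optima, so stronger lower bounds may hold for natural classes of functions. Finally, Theorem~\ref{theo:main} does not apply to populations or to self-adjusting parameters, and it would be interesting to know how much more predictable these can make an algorithm.

\appendix

\section{Standard Results}

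\begin{lemma}[Long paths, following \cite{HGD,Rudolph}]
\label{lem:path}
For integers $R\ge1$ and $v\ge0$, there is a sequence $s_0=0,s_1,\dots$ of at least $2^v$ points in $\{0,1\}^{Rv}$ such that consecutive points have Hamming distance~$1$, and $s_i$ and $s_j$ have distance at least $\min\{|i-j|,R\}$.
\end{lemma}

\begin{proof}
For $v=0$, take the empty string. Given a sequence $s_0,\dots,s_J$ for~$v$, take
\[
0^Rs_0,\ \dots,\ 0^Rs_J,\quad10^{R-1}s_J,\ \dots,\ 1^{R-1}0s_J,\quad1^Rs_J,\ \dots,\ 1^Rs_0 .
\]
Points from the first and the last part have distance at least~$R$. The distance between $0^Rs_i$ and $1^a0^{R-a}s_J$ is at least $a+\min\{J-i,R\}$, as required, and the last part is symmetric to the first. Within each part, the claim is clear.
\end{proof}

\begin{lemma}
\label{lem:needle}
Let $A$ be a non-empty set of bit strings of a common length at most $D$ that is closed under replacing ones by zeros. Let $W$ be a symmetric stochastic matrix on $A$ with $W(y,y')\ge p/2>0$ for all Hamming neighbors $y,y'\in A$. Then the chain $W$ hits the all-zero string in expected time at most $2^{D+1}D/p$ from every starting point.
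\end{lemma}

\begin{proof}
The chain is irreducible with uniform stationary distribution, so the mean return time to each $y$ is~$|A|$. Conditioning on the first step shows that $y$ is hit from a Hamming neighbor $y'$ in expected time at most $|A|/W(y,y')\le2^{D+1}/p$. We add this bound along a path of at most $D$ steps.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $\tau$ be a hitting time of a Markov chain with $E_x(\tau)\le B$ for all states~$x$. Then $E_x(\tau^j)\le j!\,B^j$ for all integers $j\ge1$, and hence $E_x(e^{\nu\tau})\le1/(1-\nu B)$ for $0\le\nu<1/B$.
\end{lemma}

\begin{proof}
The number $\tau^j$ is at most $j!$ times the number of integer tuples with $0\le t_1\le\dots\le t_j<\tau$. By the Markov property, applied at the times $t_{j-1},\dots,t_1$ in turn, the expected number of such tuples is at most~$B^j$.
\end{proof}

\end{document}
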